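# TIME RESCALING WITHOUT CAUSALITY: EXACT UNIFORMITY OF THE KERNEL TRANSFORM FOR TWO-SIDED LINEAR HAWKES PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classical theorem says that a point process becomes a Poisson process when time is measured by its continuous compensator, a clock which uses only the past. A kernel distribution function estimator is a clock which uses the data on both sides, and it has been proposed to choose its bandwidth by making the transformed data look uniform. We study when they are exactly so, for unbounded samples on the line. Let the clock be the integral of a positive constant plus $\alpha<1$ times a kernel sum. For every kernel density, we prove that the transformed spacings of the corresponding two-sided Hawkes process are i.i.d. exponential under the Palm distribution. If the kernel has a first moment, no other nonempty stationary process of finite intensity has this property. For compactly supported kernels, this gives a consistent bandwidth selector and finite sample confidence sets in the Hawkes model. For the kernel sum alone, with kernel tails of order $|u|^{-1-\beta}$, a stationary process of finite intensity with such spacings exists if and only if $\beta<1/2$. Versions for varying baselines and, up to a bounded density, for multitype and spatial processes are also given.

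2020 Mathematics Subject Classification: 60G55, 62G05, 62M30.

Keywords and phrases: kernel estimation, bandwidth selection, probability integral transform, random time change, Hawkes process.

## 1. Introduction

Since the work of Nadaraya [13], the usual smooth estimator of a distribution function has been

$$F_h(x)=\frac1n\sum_{j=1}^nH\left(\frac{x-X_j}{h}\right),\qquad H(x)=\int_{-\infty}^xK(u)\,du .$$

Youndjé [21] proposed to select $h$ by asking that the values $F_h(X_i)$ resemble a uniform sample. Under a smoothness condition, he proved that the empirical distribution of their leave-one-out versions tends to the uniform law. This holds for every sequence $h_n\to0$, so it does not distinguish between bandwidths. Oryshchenko [15] considered the joint law of these values and showed that it is confined to a permutohedron. Two questions lie behind both papers. For which data does a kernel estimator transform its own observations into exactly uniform ones? Does this property determine the bandwidth?

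We study these questions for unbounded samples, where the counterpart of a uniform sample is the Poisson process $\Pi$ of unit rate. Let $N=\sum_j\delta_{X_j}$ be a locally finite configuration on $\mathbb R$, let $K_h(u)=K(u/h)/h$, and set

$$\lambda(t)=\mu(t)+\alpha\sum_jK_h(t-X_j),\qquad \Lambda(t)=\int_0^t\lambda(s)\,ds,\qquad \mathcal TN=\sum_j\delta_{\Lambda(X_j)}. \tag{1}$$

We call $\mathcal TN$ the *kernel transform* of $N$. For a finite sample with $\mu=0$ and $\alpha=1$, we have $\Lambda=n(F_h-F_h(0))$.

When $K$ vanishes on the negative half-line, $\lambda$ is the conditional intensity of a Hawkes process (Hawkes and Oakes [10]). The time change theorem of Meyer [11] and Papangelou [16] then shows that the transformed spacings are i.i.d. exponential. This is the basis of residual analysis for point processes (Ogata [14]).

The kernels used in smoothing are two-sided. The Hawkes process still exists as a cluster process (Brémaud et al. [5], Møller and Torrisi [12]), but $\lambda$ is no longer its conditional intensity, and the martingale argument is lost. The extensions known to us do not cover this case. The spatial rescaling of Schoenberg [19] uses a filtration, and the residuals of Baddeley et al. [1] rest on moment identities. The invariance theorem of Privault [18] allows anticipation but excludes cycles of mutual influence, whereas here neighboring points influence each other.

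We prove that the time change theorem nevertheless holds for linear Hawkes processes with arbitrary two-sided kernels. This result is presented in Section 2. Its converse, for stationary processes and kernels with a first moment, is in Section 3. Section 4 derives a selection method for compactly supported kernels. Section 5 treats the case $\mu=0$, $\alpha=1$, and Section 6 treats multitype and spatial processes. The proofs are in the Appendix. Our results concern exact uniformity; they do not address the risk of $F_h$ for independent data.

## 2. Basic Idea and Fundamental Result

The following conditions will be used:

(A.1) $K$ is a probability density on $\mathbb R$, and $h>0$;

(A.2) $0\le\alpha<1$, and $\mu$ is measurable with $0<\mu_-\le\mu(t)\le\mu_+<\infty$;

(A.3) $\mu$ is constant;

(A.4) $\int|u|K(u)\,du<\infty$.

Under (A.1) and (A.2), the *Hawkes process* with parameters $(\mu,\alpha,K_h)$ is built as follows. Immigrants form a Poisson process of intensity $\mu$. Each point $y$, whether immigrant or not, independently produces a Poisson process of children with intensity $\alpha K_h(\cdot-y)$. The process $N$ consists of all generations. Its mean density and $E\lambda(t)$ are at most $\mu_+/(1-\alpha)$, so (1) is well defined.

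Let $R_j$ be the position of the immigrant from which $X_j$ descends, with $R_j=X_j$ for an immigrant. Set

$$Z=(1-\alpha)\left(1+\alpha\sum_j\frac{K_h(-X_j)}{\mu(R_j)}\right). \tag{2}$$

**Theorem 1.** *Assume* (A.1) *and* (A.2), *and let $N$ be the Hawkes process. For every measurable $\Psi\ge0$,*

$$E[Z\,\Psi(\mathcal TN)]=E\Psi(\Pi).$$

No symmetry, smoothness, support or moment condition is placed on $K$. The weight $Z$ accounts for the choice of the origin. Under (A.3) it equals $\lambda(0)/E\lambda(0)$, which amounts to choosing the origin uniformly on the transformed scale.

Since $Z\ge1-\alpha$, the unweighted law satisfies

$$P(\mathcal TN\in B)\le\frac{P(\Pi\in B)}{1-\alpha} \tag{3}$$

for every measurable $B$. Moreover, the total variation distance between the laws of $\mathcal TN$ and $\Pi$ outside $[-s,s]$ tends to zero as $s\to\infty$. Indeed, the corresponding densities form a reverse martingale, and the tail $\sigma$-field of $\Pi$ is trivial.

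The idea of the proof is that two computations give the same determinant. The likelihood of the Hawkes process is a sum over genealogies, hence a determinant by the matrix-tree theorem. The Jacobian of the kernel transform involves the same matrix, because the two partial derivatives of $H(x-y)$ are opposite. On a circle the transform is a bijection, and the two determinants cancel. Determinant formulas for anticipating shifts of a Poisson process go back to Privault [17]. The use of a circle recalls Pollak's count of parking functions (see Foata and Riordan [8]).

## 3. The Ingredients of a Selection Criterion

### 3.1. The residuals

Let $\mu$ be constant. Call a stationary point process *regular* if it is almost surely nonempty and has finite intensity $\rho$. Write $P^0$ for its Palm distribution, that is, its law seen from a typical point. We refer to Daley and Vere-Jones [7] for Palm theory. Label the points increasingly with $X_0\le0<X_1$, and put

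$$\xi_i=\Lambda(X_{i+1})-\Lambda(X_i).$$

We say that $N$ has *exponential residuals* if, under $P^0$, the $\xi_i$, $i\in\mathbb Z$, are i.i.d. standard exponential. Equivalently, $\mathcal TN$ has under $P^0$ the law of $\Pi+\delta_0$.

**Proposition 1.** *Assume* (A.1). *Let $\mu,\alpha\ge0$ be constants, not both zero, and let $N$ be regular. Then $N$ has exponential residuals if and only if $dQ=\rho^{-1}\lambda(0)\,dP$ is a probability measure under which $\mathcal TN$ has the law of $\Pi$.*

The stationary Hawkes process has $\rho=\mu/(1-\alpha)$. Hence, under (A.1)-(A.3), Theorem 1 says that **its residuals are exactly i.i.d. exponential under $P^0$**, although neighboring residuals are computed from the same observations.

### 3.2. Uniformity determines the model

A configuration has *linear growth* if $N([-t,t])=O(t)$ as $t\to\infty$.

**Theorem 2.** *Assume* (A.1)-(A.4).

(i) *For almost every realization of $\Pi$, there is exactly one configuration $N$ of linear growth such that $\mathcal TN=\Pi$. It is a measurable function of $\Pi$, and its law is the Hawkes law weighted by $Z$.*

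(ii) *A regular stationary process has exponential residuals if and only if it is the Hawkes process with parameters $(\mu,\alpha,K_h)$.*

Write $N[\varphi]=\sum_j\varphi(X_j)$, and use a hat for the Fourier transform. For the stationary Hawkes process and $\varphi\in L^1\cap L^2$, it is known (Brémaud et al. [5]) that

$$\operatorname{Var}N[\varphi]=\frac{\rho}{2\pi}\int\frac{|\hat\varphi(\omega)|^2}{|1-\alpha\hat K(h\omega)|^2}\,d\omega. \tag{4}$$

In particular, this process is not Poisson when $\alpha>0$. In the setting of Theorem 2 with $\alpha>0$, therefore, no bandwidth makes Poisson data exactly uniform. Exact uniformity means that the data are clustered, and that $h$ is the scale of the displacement from parent to child.

## 4. The Selection Method

Let $K$ be a fixed, compactly supported density, so that each residual can be computed from a bounded window. Let $\vartheta=(\mu,\alpha,h)$ range over a compact subset $\Theta$ of $(0,\infty)\times(0,1)\times(0,\infty)$. Put $U_i(\vartheta)=e^{-\xi_i(\vartheta)}$.

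Let $P^\vartheta_{n,m}$ be the empirical distribution of the blocks $(U_i,\dots,U_{i+m-1})$, $1\le i\le n-m+1$. As in [21], we measure uniformity by the Wasserstein distance $d_W$, taken here for the maximum norm on $[0,1]^m$. The criterion is

$$d_n(\vartheta)=\sum_{m=1}^n2^{-m}\,d_W\big(P^\vartheta_{n,m},\mathrm{Unif}[0,1]^m\big).$$

Let $\hat\vartheta_n$ minimize $d_n$ over $\Theta$. Let $q_n(p)$ be the quantile of order $1-p$ of the same statistic computed from i.i.d. uniform variables. It can be simulated and does not depend on the model. For $0<\delta<1$, set

$$C_n=\{\vartheta\in\Theta:\ d_n(\vartheta)\le q_n((1-\alpha)\delta)\}.$$

**Theorem 3.** *Let $K$ and $\Theta$ be as above, and let $N$ be regular, simple and ergodic.*

(i) *If $N$ is the Hawkes process with parameter $\vartheta_0\in\Theta$, then $P(\vartheta_0\in C_n)\ge1-\delta$ for every $n$. Almost surely, $\hat\vartheta_n\to\vartheta_0$ and every neighborhood of $\vartheta_0$ eventually contains $C_n$.*

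(ii) *If $N$ is not a Hawkes process with parameter in $\Theta$, then almost surely $C_n$ is eventually empty.*

## 5. The Pure Kernel Transform

The estimator $F_h$ itself corresponds to $\mu=0$ and $\alpha=1$. The branching is then critical, and the answer depends on the tails of the kernel.

**Theorem 4.** *Assume* (A.1), *$\mu=0$ and $\alpha=1$.*

(i) *If*

$$\liminf_{t\to\infty}\ t^{-1/2}\int\min(|u|,t)K(u)\,du<\infty,$$

*then no regular stationary process has exponential residuals.*

(ii) *If $\int_{-1}^1|1-\hat K(\omega)|^{-2}d\omega<\infty$, then for every $\rho>0$ there is a regular stationary process of intensity $\rho$ with exponential residuals.*

*In particular, if $K(u)+K(-u)\asymp u^{-1-\beta}$ as $u\to\infty$, such a process exists if and only if $\beta<1/2$.*

Part (i) covers the Epanechnikov, Gaussian and Cauchy kernels. For these kernels a baseline is therefore necessary. The process in (ii) is obtained by letting $\alpha\uparrow1$. This is how Brémaud and Massoulié [4] constructed one-sided Hawkes processes without ancestors for $\beta<1/2$. The conditions in (i) and (ii) do not exhaust all kernels, and we leave the remaining ones open.

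## 6. The Multitype and Spatial Transforms

Meyer's theorem also says that different components become independent after rescaling. We prove a two-sided version up to a bounded density.

Let $\mathcal Y$ be a compact metric space with a finite measure $\nu$. A finite set gives a multivariate process, and a box in $\mathbb R^{d-1}$ gives a spatial process in a cylinder. Immigrants in $\mathbb R\times\mathcal Y$ have intensity $\mu(t,y)$ with respect to $dt\,\nu(dy)$. A point $(s,y')$ has children with intensity $k(t-s,y,y')$. Both functions are Borel, and we assume:

(B.1) $\mu(t,y)=0$ for $t<0$, and $0<\mu_-\le\mu(t,y)\le\mu_+<\infty$ for $t\ge0$;

(B.2) $0\le k(u,y,y')\le K_0(u)$, where $\int(1+|u|)K_0(u)\,du<\infty$;

(B.3) the operator on $L^1(\nu)$ with kernel $A(y,y')=\int k(u,y,y')\,du$ has spectral radius less than one.

Define

$$D=\exp\left(\sum_{m\ge1}\frac1m\int A(y_1,y_2)\cdots A(y_m,y_1)\,d\nu^{\otimes m}\right).$$

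The $m$th integral is at most $\|A^{m-1}1\|_1\sup A$, so $D$ is finite. For a finite set with counting measure, $D=1/\det(I-A)$. With $(X_j,Y_j)$ denoting the points of the process, put

$$\Lambda(t,y)=\int_{-\infty}^t\Big(\mu(s,y)+\sum_jk(s-X_j,y,Y_j)\Big)ds,\qquad \mathcal TN=\sum_j\delta_{(\Lambda(X_j,Y_j),\,Y_j)}.$$

**Theorem 5.** *Assume* (B.1)-(B.3), *and let $\Pi_\nu$ be the Poisson process on $[0,\infty)\times\mathcal Y$ with intensity $dt\,\nu(dy)$. Then $\Lambda$ is almost surely finite and, for every measurable $B$,*

$$P(\mathcal TN\in B)\le D\,P(\Pi_\nu\in B).$$

*Moreover, the total variation distance between the laws of $\mathcal TN$ and $\Pi_\nu$ on $[s,\infty)\times\mathcal Y$ tends to zero as $s\to\infty$.*

## A. Proofs

Except in the proof of Theorem 3, we replace $K$ by $K_h$ and take $h=1$. A finite point process has *Janossy densities* $j_n$ if $EG=\sum_n\frac1{n!}\int Gj_n$ for every symmetric $G\ge0$.

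### A.1. Proof of Theorem 1

We begin on the circle $\mathbb R/L\mathbb Z$. Let $\mu$ and $k\ge0$ be $L$-periodic, with $\int_0^Lk=\alpha$ and (A.2) satisfied, and put $a=\int_0^L\mu$. Consider the cluster process on the circle with immigration intensity $\mu$ and offspring intensity $k(\cdot-y)$. It has finitely many points $x_1,\dots,x_n$, and we regard it as a periodic configuration on $\mathbb R$. Define $\mathcal TN$ and $Z$ by (1) and (2), with $k$ in place of $\alpha K$ and with the sums in $\lambda$ and $Z$ taken over one period.

**Lemma 1.** *On the circle, $Z\,dP$ is a probability measure. Under it, the restriction of $\mathcal TN$ to any interval of length less than $a$ is a unit Poisson process.*

We first deduce the theorem. Let $N_L'$ consist of the points of $N$ whose immigrant ancestor lies in $I_L=[-L/2,L/2)$. Let $N_L$ be the sum of the translates of $N_L'$ by $L\mathbb Z$. This is the process of Lemma 1 for the periodic extension of $\mu|_{I_L}$ and for $k=\alpha\sum_mK(\cdot+mL)$. Denote its associated quantities by $\lambda_L$, $\Lambda_L$, $Z_L$ and $\mathcal T_L$.

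Let $\Gamma=\sum_{g\ge0}\alpha^gK^{*g}$, a finite measure. Both $N-N_L'$ and $N_L-N_L'$ are nonnegative, with mean density at most

$$e_L(t)=\mu_+\,\Gamma\{u:\ t-u\notin I_L\}.$$

These functions are uniformly bounded and tend to zero pointwise. By dominated convergence, for each $T$,

$$P(N_L\ne N\text{ on }[-T,T])\to0,\qquad E\int_{-T}^T|\lambda_L-\lambda|\to0,$$

and

$$E|Z_L-Z|\le\frac2{\mu_-}\int K(-t)e_L(t)\,dt\to0 .$$

Both $|\Lambda(t)|$ and $|\Lambda_L(t)|$ are at least $\mu_-|t|$. Hence $(\mathcal T_LN_L)[\varphi]\to(\mathcal TN)[\varphi]$ in probability for every continuous, compactly supported $\varphi\ge0$. For large $L$, Lemma 1 gives

$$E\big[Z_Le^{-(\mathcal T_LN_L)[\varphi]}\big]=Ee^{-\Pi[\varphi]}.$$

Letting $L\to\infty$ identifies the Laplace functional and proves the theorem. ∎

The proof of Lemma 1 uses a counting identity, which we state in the generality needed for Theorem 5. For finite $\mathcal Y$, it is a case of the Lagrange formula of Good [9].

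**Lemma 2.** *Let $A\ge0$ be a bounded kernel satisfying the spectral condition in* (B.3), *and let $a\ge0$ be a bounded measurable function on $\mathcal Y$. With $c=a+\sum_{j\le l}A(\cdot,y_j)$, we have*

$$\sum_{l\ge0}\frac1{l!}\int e^{-\int c\,d\nu}\prod_{i\le l}c(y_i)\,d\nu^{\otimes l}=D.$$

*In particular, for numbers $a\ge0$ and $0\le\alpha<1$,*

$$\sum_{l\ge0}e^{-(a+\alpha l)}\frac{(a+\alpha l)^l}{l!}=\frac1{1-\alpha}. \tag{5}$$

#### A.1.1. Proof of Lemma 1

*The likelihood.* Let $\pi$ be a rooted forest on $\{1,\dots,n\}$. Write $\pi(i)$ for the parent of $i$ and $r(i)$ for its root, and set

$$w_\pi(x)=\prod_{i\text{ root}}\mu(x_i)\prod_{i\text{ not a root}}k(x_i-x_{\pi(i)}),\qquad c_n=a+\alpha n .$$

Multiplying the Poisson densities of the successive generations, we obtain

$$EG=\sum_{n\ge0}\frac{e^{-c_n}}{n!}\int_{[0,L)^n}\sum_\pi w_\pi(x)G(x,\pi)\,dx \tag{6}$$

for every function $G\ge0$ of the points and their genealogy which is invariant under relabeling.

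Define the matrix $M$ by

$$M_{ii}=\mu(x_i)+\sum_{j\ne i}k(x_i-x_j),\qquad M_{ij}=-k(x_i-x_j)\quad(i\ne j).$$

The directed matrix-tree theorem and its version for minors (Chaiken [6]) state that

$$\det M=\sum_\pi w_\pi,\qquad \det M\cdot(M^{-1})_{jl}\,\mu(x_l)=\sum_{\pi:\ r(j)=l}w_\pi. \tag{7}$$

Let $b_j=k(-x_j)$, and let $\mathbf 1$ be the vector of ones. By (7),

$$J(x):=\sum_\pi w_\pi\Big(1+\sum_j\frac{b_j}{\mu(x_{r(j)})}\Big)=\det M\,(1+b^\top M^{-1}\mathbf 1)=\det(M+\mathbf 1b^\top).$$

The first expression shows that $J>0$. By (6), the Janossy densities of the process under $Z\,dP$ are $(1-\alpha)e^{-c_n}J$.

*The Jacobian.* The transformed points are

$$W_i(x)=\Lambda(x_i)=\int_0^{x_i}\mu+\sum_{j=1}^n\int_{-x_j}^{x_i-x_j}k .$$

Suppose first that $\mu$ and $k$ are continuous. Then $W$ is a $C^1$ map of $\mathbb R^n$, with

$$\frac{\partial W_i}{\partial x_j}=M_{ij}+b_j\quad\text{for all }i,j.$$

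Its Jacobian is therefore $J$. If $e_i$ is the $i$th basis vector, then $W(x+Le_i)=W(x)+c_ne_i$. Thus $W(x)-c_nx/L$ is bounded and $W$ is proper. By Hadamard's theorem, a proper $C^1$ map of $\mathbb R^n$ with nonvanishing Jacobian is a diffeomorphism. Hence $W$ induces a diffeomorphism from $(\mathbb R/L\mathbb Z)^n$ onto $(\mathbb R/c_n\mathbb Z)^n$. For every continuous $G$ on the latter torus,

$$\int_{[0,L)^n}G(W(x))J(x)\,dx=\int_{[0,c_n)^n}G(v)\,dv. \tag{8}$$

For general $\mu$ and $k$, convolve both with a smooth approximate identity. This preserves $a$ and $\alpha$, and the maps $W$ converge uniformly. Each term of $J$ is a product of $n$ factors of the form $\mu(x_i)$, $k(x_i-x_l)$ or $k(-x_j)$. With $x_0=0$, their arguments are the differences along the edges of a tree on $\{0,\dots,n\}$. These differences form a measure preserving change of variables on the torus. Hence the functions $J$ converge in $L^1$, and (8) remains true.

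*The sum over $n$.* By (8), the transformed points in one period have Janossy densities $(1-\alpha)e^{-c_n}$ on $(\mathbb R/c_n\mathbb Z)^n$. The total mass is one by (5). Fix an interval of length $s<a$. The Janossy density of $m$ transformed points in that interval is

$$(1-\alpha)\sum_{l\ge0}e^{-c_{m+l}}\frac{(c_{m+l}-s)^l}{l!}=e^{-s},$$

where (5) is applied with $a+\alpha m-s$ in place of $a$. These are the Janossy densities of the unit Poisson process. ∎

#### A.1.2. Proof of Lemma 2

Expand $\prod_i\big(a(y_i)+\sum_jA(y_i,y_j)\big)$ as a sum over all maps $\pi:\{1,\dots,l\}\to\{0,\dots,l\}$, where $\pi(i)=0$ selects the factor $a(y_i)$. Such a map consists of a set of roots (the points sent to $0$), a permutation of its cyclic points, and a forest attached to the roots and the cyclic points.

Assign the factor $\exp(-\int A(y,y_j)\,\nu(dy))$ to the vertex $j$. Fix the roots and the cyclic points with their types. As in (6), the sum over the attached forests, including all these exponential factors, is the probability that the branching process started from those points is finite. This probability is one, because the expected total progeny is finite.

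The sum over the roots, multiplied by $e^{-\int a\,d\nu}$, is also one. The remaining sum is over permutations. There are $(m-1)!$ cycles on $m$ labels, so the exponential formula shows that this sum is $D$. When $\mathcal Y$ is a single point of unit mass and $A=\alpha$, we get (5). ∎

### A.2. Proof of Proposition 1

Write $N(t)=N((0,t])$ for $t\ge0$ and $N(t)=-N((t,0])$ for $t<0$, and define $\Pi(t)$ likewise. By the ergodic theorem, almost surely and in $L^1$,

$$N(t)/t\to\bar\rho,\qquad \Lambda(t)/t\to\mu+\alpha\bar\rho\qquad(|t|\to\infty), \tag{9}$$

where the shift invariant variable $\bar\rho$ is positive and finite because $N$ is regular. Thus $\Lambda$ maps $\mathbb R$ onto $\mathbb R$, under both $P$ and $P^0$.

Let $S_x$ denote translation by $-x$. We have $S_{\Lambda(x)}\mathcal TN=\mathcal TS_xN$. The refined Campbell theorem, followed by the substitution $v=-\Lambda(-x)$, gives for $G\ge0$

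$$E_Q\sum_jG\big(\Lambda(X_j),S_{\Lambda(X_j)}\mathcal TN\big)=E^0\!\int\lambda(-x)\,G(-\Lambda(-x),\mathcal TN)\,dx=E^0\!\int G(v,\mathcal TN)\,dv .$$

For $\Pi$, Mecke's formula gives the corresponding value $E\int G(v,\Pi+\delta_0)\,dv$. The two Campbell measures therefore agree exactly when $N$ has exponential residuals. A finite measure on nonempty configurations is determined by its Campbell measure, and the result follows. ∎

### A.3. Proof of Theorem 2

We enclose every solution of $\mathcal TN=\Pi$ between solutions for two slightly different baselines, which Theorem 1 provides.

For $|\sigma|\le\mu/2$, let $\mathcal T_\sigma$ be the transform with baseline $\mu+\sigma\operatorname{sgn}(t)$. If $N$ has linear growth, the corresponding clock is

$$\Lambda(t)=\mu t+\sigma|t|+\alpha\int K(u)\,[N(t-u)-N(-u)]\,du .$$

It is an increasing homeomorphism of $\mathbb R$ fixing $0$. Hence $\mathcal T_\sigma N=\Pi$ means that $N(t)=\Pi(\Lambda(t))$ for all $t$. By (A.4), we may define

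$$\kappa=\frac\alpha\mu\int K(u)N(-u)\,du,\qquad \Phi(t)=\Lambda(t+\kappa).$$

If $\mathcal T_\sigma N=\Pi$, then

$$\Phi(t)=\mu t+\sigma|t+\kappa|+\alpha\int K(u)\,\Pi(\Phi(t-u))\,du. \tag{10}$$

Given $\Pi$, the function $\Phi$ determines $N$, since $\kappa$ is recovered from $\Phi(-\kappa)=0$.

**Lemma 3.** *Let $\Pi$ be a configuration with $\Pi(v)/v\to1$ as $|v|\to\infty$. Let $\sigma_1\le0\le\sigma_2$ with $\sigma_1<\sigma_2$. If $N_1$ and $N_2$ have linear growth and $\mathcal T_{\sigma_1}N_1=\mathcal T_{\sigma_2}N_2=\Pi$, then $\Phi_1\le\Phi_2$.*

Let $N_\sigma$ be the Hawkes process with baseline $\mu+\sigma\operatorname{sgn}(t)$, and let $Q_\sigma$ be its law weighted by the corresponding $Z_\sigma$. We claim that, for each $t$, the law of $\Phi_\sigma(t)$ under $Q_\sigma$ converges to that of $\Phi_0(t)$ under $Q_0$ as $\sigma\to0$.

To see this, construct all the $N_\sigma$ by monotone thinning of the clusters of one stationary Hawkes process with baseline $2\mu$. They all have linear growth, and $|N_\sigma-N_0|$ has mean density at most $|\sigma|/(1-\alpha)$. Therefore $E|Z_\sigma-Z_0|\to0$, and $\Lambda_\sigma\to\Lambda_0$ locally uniformly in probability. By (A.4), also $E|\kappa_\sigma-\kappa_0|\to0$. The claim follows.

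We now use a different coupling, in the manner of Yamada and Watanabe [20]. By Theorem 1, $\mathcal T_\sigma N_\sigma$ is a unit Poisson process under $Q_\sigma$. Fix a sequence $\varepsilon\downarrow0$. Draw $\Pi$, and then draw $N_0$ and all the $N_{\pm\varepsilon}$ from their conditional laws under $Q_0$ and $Q_{\pm\varepsilon}$, given that their transforms equal $\Pi$. Lemma 3 gives

$$\Phi_{-\varepsilon}\le\Phi_0\le\Phi_\varepsilon,$$

while the claim gives

$$E[\arctan\Phi_\varepsilon(t)-\arctan\Phi_{-\varepsilon}(t)]\to0 .$$

Along a subsequence, therefore, $\Phi_{\pm\varepsilon}(t)\to\Phi_0(t)$ for all rational $t$, almost surely.

On this event, let $N$ be any configuration of linear growth with $\mathcal TN=\Pi$. By Lemma 3, its function $\Phi$ also lies between $\Phi_{-\varepsilon}$ and $\Phi_\varepsilon$. Hence $\Phi=\Phi_0$ and $N=N_0$. By Fubini's theorem, existence and uniqueness hold for almost every $\Pi$. The conditional law of $N_0$ given $\Pi$ is thus a point mass, which gives measurability. This proves (i).

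The "if" part of (ii) was shown in Section 3.1. Conversely, let $N$ be regular with exponential residuals. It has linear growth by (9). By Proposition 1, we have $\rho=\mu+\alpha\rho$, and $\mathcal TN$ is a unit Poisson process under $\rho^{-1}\lambda(0)\,dP$. By (i), the law of $N$ under this measure is $Q_0$. The weight $\lambda(0)/\rho$ is the same positive, almost surely finite function of the configuration as $Z$. Dividing by it shows that $N$ has the Hawkes law. ∎

#### A.3.1. Proof of Lemma 3

Consider either function $\Phi$, with its parameter $\sigma$. Linear growth gives $|\Pi(\Phi(t))|\le C(1+|t|)$. By (10) and (A.4), the lower and upper limits $s_*$ and $s^*$ of $\Phi(t)/t$ at $+\infty$ are finite. Fatou's lemma, applied in both directions in (10), yields

$$s_*\ge\mu+\sigma+\alpha s_*,\qquad s^*\le\mu+\sigma+\alpha s^* .$$

The same argument applies at $-\infty$. Hence

$$\frac{\Phi(t)}t\to\frac{\mu\pm\sigma}{1-\alpha}\qquad(t\to\pm\infty).$$

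We conclude by the sliding method (compare Berestycki and Nirenberg [2]). Since $\sigma_1<\sigma_2$, the continuous function $\Phi_1^{-1}(v)-\Phi_2^{-1}(v)$ tends to $+\infty$ as $|v|\to\infty$. Let $\tau$ be its minimum. Then $\Phi_1(t+\tau)\le\Phi_2(t)$ for all $t$, with equality at some $t^*$.

Subtract the two equations (10), taken at $t^*+\tau$ and at $t^*$. Since $\Pi(\cdot)$ is nondecreasing and $\sigma_1\le0\le\sigma_2$, we obtain

$$0=\Phi_1(t^*+\tau)-\Phi_2(t^*)\le\mu\tau .$$

Thus $\tau\ge0$, and $\Phi_1(t)\le\Phi_1(t+\tau)\le\Phi_2(t)$. ∎

### A.4. Proof of Theorem 3

The variables $\xi_1,\xi_2,\dots$ are the gaps between the successive positive points of $\mathcal TN$. The coverage statement therefore follows from (3).

Under $P^0$, the $U_i(\cdot)$ form a stationary ergodic sequence of continuous functions on $\Theta$. Let $P^\vartheta_m$ be the law of $(U_1,\dots,U_m)(\vartheta)$ under $P^0$, and put

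$$d(\vartheta)=\sum_{m\ge1}2^{-m}d_W\big(P^\vartheta_m,\mathrm{Unif}[0,1]^m\big).$$

The function $d$ is continuous, and the ergodic theorem gives $d_n(\vartheta)\to d(\vartheta)$ almost surely for each $\vartheta$. Let $\omega_i$ be the modulus of continuity of $U_i$. For $|\vartheta-\vartheta'|\le\eta$,

$$d_W(P^\vartheta_{n,m},P^{\vartheta'}_{n,m})\le\frac m{n-m+1}\sum_{i=1}^n\omega_i(\eta)\to mE^0\omega_1(\eta),$$

and the limit tends to zero with $\eta$. Hence $d_n\to d$ uniformly on $\Theta$, almost surely under $P^0$. The same holds under $P$, because the law of $S_{X_0}N$ is absolutely continuous with respect to $P^0$.

By Theorem 2, $d(\vartheta)=0$ if and only if $N$ is the Hawkes process with parameter $\vartheta$. There is at most one such parameter. Indeed, by (4), the law of $N$ determines $\rho$ and the continuous even function $|1-\alpha\hat K(h\omega)|$. Its value at zero determines $\alpha$, and then $\mu=\rho(1-\alpha)$. If two bandwidths gave the same function, that function would be invariant under a nontrivial dilation, hence constant. This is impossible, since it equals $1-\alpha<1$ at zero and tends to $1$ at infinity.

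Finally, $q_n(p)\to0$ for each $p\in(0,1)$, and $(1-\alpha)\delta$ is bounded away from zero on $\Theta$. The remaining assertions follow by compactness. ∎

### A.5. Proof of Theorem 4

Put $g_t(y)=H(t-y)-H(-y)$, so that $\Lambda(t)=N[g_t]$.

(i) Suppose that $N$ is regular and has exponential residuals. For $t>0$, let $\psi_t=\mathbb 1_{(0,t]}-g_t$ and $m(t)=\int\min(|u|,t)K(u)\,du$. Then

$$N(t)-\Lambda(t)=N[\psi_t],\qquad \int\psi_t=0,\qquad \|\psi_t\|_1\le2m(t),$$

and the total variation of $\psi_t$ is at most $4$. If $u_\ell$ is the uniform density on $(0,\ell]$, it follows that $\|\psi_t-\psi_t*u_\ell\|_1\le4\ell$. Moreover,

$$N[\psi_t*u_\ell]=\int\psi_t(s)\left(\frac{N((s,s+\ell])}\ell-\bar\rho\right)ds .$$

By stationarity,

$$E|N(t)-\Lambda(t)|\le4\rho\ell+2m(t)\,E|N(\ell)/\ell-\bar\rho| .$$

The last expectation tends to zero as $\ell\to\infty$, by (9). Choose a sequence $t\to\infty$ along which $m(t)/\sqrt t$ is bounded. Along it, $(N(t)-\Lambda(t))/\sqrt t\to0$ in $P$-probability, hence in $Q$-probability.

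Under $Q$, however, $\Pi=\mathcal TN$ is a unit Poisson process. As it is simple, $|N(t)-\Pi(\Lambda(t))|\le2$. The central limit theorem for i.i.d. sums remains valid for a random number of terms whose ratio to a deterministic sequence tending to infinity converges in probability to a positive random variable; no independence from the summands is needed (Blum et al. [3]). Apply it to the centered unit increments of $\Pi$, with $\lfloor\Lambda(t)\rfloor$ terms, using (9). The fractional part contributes $O(\log t)$ almost surely. Thus $(N(t)-\Lambda(t))/\sqrt{\Lambda(t)}$ is asymptotically standard normal under $Q$. This is a contradiction.

(ii) For $1/2\le\alpha<1$, let $N_\alpha$ be the stationary Hawkes process with baseline $\rho(1-\alpha)$. It has intensity $\rho$. For $|z|\le1$,

$$|1-\alpha z|^2-\alpha|1-z|^2=(1-\alpha)(1-\alpha|z|^2)\ge0 .$$

Hence (4) gives, for $t\ge1$,

$$E\left(\frac{N_\alpha(t)}t-\rho\right)^2\le\frac\rho\pi\int\frac{\min(1,4t^{-2}\omega^{-2})}{|1-\hat K(\omega)|^2}\,d\omega. \tag{11}$$

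Since $K$ is a density, $|1-\hat K|$ is bounded away from zero outside every neighborhood of the origin. The right side of (11) is therefore finite and tends to zero as $t\to\infty$.

The processes $N_\alpha$ are tight. Let $N$ be a limit in law along a sequence $\alpha\uparrow1$; it is stationary. By (11), the counts of bounded sets are uniformly integrable, so $N$ has intensity $\rho$. By Fatou's lemma, $N$ also satisfies (11), so it is almost surely nonempty.

The clocks are $\Lambda_\alpha(t)=\rho(1-\alpha)t+\alpha N_\alpha[g_t]$. The function $g_t$ can be approximated in $L^1$ by continuous, compactly supported functions, and all the processes have intensity $\rho$. Hence $N_\alpha$ and any finite set of values of $\Lambda_\alpha$ converge jointly in law to $N$ and the corresponding values of $\Lambda$. The clocks are monotone and $\Lambda$ is continuous, so this convergence holds for the locally uniform topology on clocks.

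Let $\varphi,\psi\ge0$ be continuous and compactly supported. Since $N_\alpha$ has exponential residuals, the pair $(N_\alpha,\Lambda_\alpha)$ satisfies

$$E\sum_j\varphi(X_j)\exp\Big(-\sum_l\psi(\Lambda(X_l)-\Lambda(X_j))\Big)=\rho\,Ee^{-(\Pi+\delta_0)[\psi]}\int\varphi. \tag{12}$$

The variable on the left is at most $N[\varphi]$. It is continuous at every pair $(N,\Lambda)$ for which $\Lambda$ maps $\mathbb R$ onto $\mathbb R$, and the limit pair has this property by (9). By uniform integrability, (12) holds for the limit. This says that $N$ has exponential residuals.

For the last assertion, $\beta\ge1/2$ gives $m(t)=O(\sqrt t)$, so (i) applies. If $\beta<1/2$, then for small $\omega\neq0$

$$|1-\hat K(\omega)|\ge\int_{1\le|\omega u|\le2}(1-\cos\omega u)K(u)\,du\ge c|\omega|^\beta,$$

so (ii) applies. ∎

### A.6. Proof of Theorem 5

*Finiteness.* The mean density of $N$ is at most $\mu_+\sum_gA^g1$, which is bounded. Let $A_1$ be the operator with the bounded kernel $\int|u|k(u,y,y')\,du$. An immigrant at $s\ge0$ can have a descendant in $(-\infty,0]\times\mathcal Y$ only if the total displacement is at least $s$ in absolute value. Therefore

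$$EN((-\infty,0]\times\mathcal Y)\le\mu_+\sum_{g,g'\ge0}\|A^gA_1A^{g'}1\|_1<\infty .$$

It follows that $EN((-\infty,t]\times\mathcal Y)\le C(1+|t|)$. By (B.2),

$$\sup_y\Lambda(t,y)\le\mu_+|t|+\int K_0(u)\,N((-\infty,t-u]\times\mathcal Y)\,du,$$

and the right side has finite mean.

*Finitely many immigrants.* Keep only the immigrants in $[0,L]\times\mathcal Y$, so that $\mu$ is replaced by zero for $t>L$. Put $a(y)=\int_0^L\mu(t,y)\,dt$. Fix types $y_1,\dots,y_n$, and let $c=a+\sum_jA(\cdot,y_j)$. By the analogues of (6) and (7), the Janossy density is $e^{-\int c\,d\nu}\det M$, where $M$ is now built from $\mu(x_i,y_i)$ and $k(x_i-x_j,y_i,y_j)$. The transformed coordinates are

$$V_i(x)=\int_{-\infty}^{x_i}\mu(s,y_i)\,ds+\sum_j\int_{-\infty}^{x_i-x_j}k(u,y_i,y_j)\,du\ \in[0,c(y_i)].$$

Suppose for a moment that these finitely many baselines and kernels are continuous, and that the baselines are positive on $\mathbb R$. Then the Jacobian matrix of $V$ is $M$. Moreover, $V$ is injective: if $i$ maximizes $x_i-x_i'$ and this maximum is positive, then $V_i(x)>V_i(x')$. Hence, for bounded continuous $G\ge0$,

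$$\int_{\mathbb R^n}G(V(x))\det M(x)\,dx\le\int_{\prod_i[0,c(y_i)]}G(v)\,dv .$$

Approximation in $L^1$ with fixed masses removes the extra assumptions, exactly as for (8). The Janossy densities of the transformed process are thus at most $e^{-\int c\,d\nu}\prod_i\mathbb 1\{0\le v_i\le c(y_i)\}$.

Let $s<\mu_-L$. The Janossy density of $m$ transformed points in $[0,s]\times\mathcal Y$, with types $y_1,\dots,y_m$, is at most

$$\sum_{l\ge0}\frac1{l!}\int e^{-\int c\,d\nu}\prod_{i=m+1}^{m+l}(c(y_i)-s)\,\nu(dy_{m+1})\cdots\nu(dy_{m+l})=D\,e^{-s\nu(\mathcal Y)} .$$

Here $c$ is formed from all $m+l$ types, and Lemma 2 is applied to the function $a-s+\sum_{j\le m}A(\cdot,y_j)$. On $[0,s]\times\mathcal Y$, the law of the transformed process is therefore at most $D$ times the Poisson law.

*Passage to the limit.* When $L>s/\mu_-$, only points with $X_j\le s/\mu_-$ can be mapped into $[0,s]\times\mathcal Y$. There are finitely many of them. As $L\to\infty$, all of them are eventually retained, and their transformed coordinates converge by monotone convergence. The transformed processes thus converge vaguely to $\mathcal TN$, almost surely.

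Domination by $D$ times a fixed law is preserved under weak convergence. Applying this on each $[0,s)\times\mathcal Y$ and letting $s\to\infty$ proves the inequality. The last assertion follows from the reverse martingale argument given after (3). ∎
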